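# How Narrow Can a Network Resistant to Large Perturbations Be? A Staircase Law for the Bernoulli Model with Small Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bernoulli model, thresholding each pixel defeats every $\ell_\infty$ attack of size $\epsilon<1$, at the price of one first-layer feature per pixel. We determine how far this price can be lowered when the pixel bias $t$ is small. Fix $\epsilon\in(0,1)$ with $1/\epsilon$ not an integer, and consider classifiers whose first layer is linear of rank at most $m$, with arbitrary later layers. We prove that their best adversarial advantage over random guessing equals, up to a factor $1+O_\epsilon(t^{1/7})$, the Bayes advantage on $\min\{k,\lfloor1/\epsilon\rfloor m\}$ clean pixels, where $k$ is the number of informative pixels. The bound is uniform in $m$ and $k$. Next, for $t\to0$ and $m\to\infty$ with $t^2m$ bounded, we prove that the number of pixels one layer protects, integrated over the perturbation size, is asymptotically at most its rank. This limits what a first layer can carry from a small perturbation to a larger one. The matrix inequality behind the first result also answers a question of Roth on analog error-detecting codes.

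## 1. Introduction

Robust classification appears to need larger networks than standard classification (Madry et al., 2018), and it becomes harder as the perturbation grows. Shaeiri, Nobahari and Rohban (2020) studied how large the perturbation can be. In experiments, they reached large perturbations by initializing from a network trained on a smaller one. In theory, they computed optimal robust classifiers for the Bernoulli model of Schmidt et al. (2018). In this model, $k$ informative binary pixels each agree with a class template with probability $1/2+t$. Their Theorem 5 states that the optimal adversarial error equals the Bayes error for every $\ell_\infty$ radius $\epsilon<1$.

According to that theorem, all radii below $1$ are equally easy. However, the classifier in the theorem processes every pixel separately. At the other extreme, a linear classifier uses a single feature and fails once $\epsilon$ exceeds a constant multiple of $t$. This leaves a basic question open:

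*How many pixels can one first-layer unit protect against a perturbation of size $\epsilon$?*

For small $t$ and non-integer $1/\epsilon$, the answer is $\lfloor1/\epsilon\rfloor$. The first layer in Theorem 5 can therefore be compressed by this factor and, asymptotically, by no more. For $\epsilon>1/2$, no layer of rank $m$ is asymptotically better than reading $m$ pixels and discarding the rest.

In section 3, we describe the optimal construction and the ideas behind the matching bound. In section 4, we state this bound and a second one, which concerns a single layer used at several radii. All proofs are in Appendix A. Our bounds depend only on the rank of the first layer, so they hold for every depth, activation and training algorithm. They place no restriction on first layers that are injective.

## 2. Related Work

The closest results are those of Schmidt et al. (2018) and Nakkiran (2019). They show that linear classifiers fail in the Bernoulli model at radii where pixelwise thresholding succeeds. We treat all ranks between these extremes and allow an arbitrary nonlinear classifier after the first layer.

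Lower bounds on first-layer width are known for robust memorization of worst-case data (Egosi et al., 2025; Kim et al., 2025). They use the kernel of the first layer, as we do. In particular, Kim et al. show that separating $0$ from $e_1,\dots,e_n$ needs width $n$ once the $\ell_\infty$ radius exceeds half of its largest possible value. This is the case $q=1$ of our Theorem 3. In memorization, one confusable pair of points is enough. To bound an error rate, we must match up the two class distributions, which requires flipping many pixels at once.

Roth (2020) asked for which $n$ and $m$ every subspace of $\mathbb R^n$ of codimension $m$ contains a nonzero vector whose largest absolute entry is at least $\lceil n/m\rceil-1$ times its second largest. This ratio governs single-error detection in analog codes. To our knowledge, the best earlier result is that of Jiang et al. (2026), which covers the case where $m$ divides $n$. We prove the bound for all $1\le m<n$.

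We borrow several tools. Bounding adversarial error through a coupling follows Bhagoji et al. (2019) and Pydi and Jog (2020). Lewis weights (Lewis, 1978) and their associated projection are standard in $\ell_1$ sampling (Cohen and Peng, 2015). Our rank bound uses the partition argument of Lovász (1966), with a reweighting similar to that in Ball's lemma on nonnegative matrices (see Bourgain and Tzafriri, 1989).

## 3. Proposed Construction

### A. Pooled thresholding

Flip signs so that every informative pixel has mean $2ty$ given the label $y\in\{-1,1\}$. Let $q$ be a positive integer with $q\epsilon<1$. Take $\min\{k,qm\}$ informative pixels and divide them into at most $m$ groups of size at most $q$. The first layer outputs the sum of each group.

The possible clean values of a group sum are spaced $2$ apart, and an attack moves the sum by at most $q\epsilon<1$. Rounding therefore recovers every clean sum. The sign of their total is the Bayes classifier on the chosen pixels.

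A ReLU network can implement this rule. Its first layer has $m$ units, with biases large enough to keep them active. Its second layer performs the rounding with two units per chosen pixel.

### B. Insights on the lower bound

A general first layer can use overlapping groups and unequal weights of both signs. We show in three steps that this does not help.

1. Among more than $qm$ pixels, some pixel can be flipped invisibly at radius $1/(q+1)$. With slightly more pixels and a slightly larger radius, the perturbation that hides the flip can also have bounded Euclidean norm.
2. Repeating this gives such a perturbation for all but about $qm$ of the influential pixels, while no coordinate is used too heavily.
3. We couple the classes by flipping pixels at random, and skip the rare flips whose perturbations would collide.

Lewis weights alone give about $m/\epsilon$ pixels, which is almost twice the truth when $\epsilon$ is just above $1/2$. The integer part comes from the first step.

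## 4. Theoretical Results

### A. Basics and definitions

**Definition 1.** Let $\theta^{(1)},\theta^{(-1)}\in\{-1,1\}^d$ and $0<t<1/2$. In the *Bernoulli model*, $y$ is uniform in $\{-1,1\}$. Given $y$, the coordinates of $x\in\{-1,1\}^d$ are independent, and $x_i=\theta^{(y)}_i$ with probability $1/2+t$. The *effective dimension* $k$ is the number of coordinates where the two templates differ.

**Definition 2.** The *adversarial error* of $h:\mathbb R^d\to\{-1,1\}$ is
$$R_\epsilon(h)=\Pr\big[\exists\,\delta:\ \|\delta\|_\infty\le\epsilon,\ h(x+\delta)\ne y\big].$$
The *advantage* of a matrix $W$ with $d$ columns is
$$\operatorname{Adv}(W,\epsilon)=\sup_g\big(1-2R_\epsilon(g\circ W)\big),$$
where $g$ ranges over all functions with values in $\{-1,1\}$.

Every network that accesses its input only through $m$ affine units has the form $g\circ W$ with $\operatorname{rank}W\le m$.

**Definition 3.** We write $a(n)$ for one minus twice the Bayes error of the model with effective dimension $n$ and no attack.

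**Definition 4.** For a vector $z$, let $\|z\|_W=\min\{\|u\|_\infty: Wu=Wz\}$. This is a seminorm, and $\|z\|_W\le\|z\|_\infty$.

### B. Optimal classifiers of a given rank

**Theorem 1.** *Let $0<\epsilon<1$ and $q=\lfloor1/\epsilon\rfloor$. There is a constant $C_\epsilon$ such that the following hold for every Bernoulli model and every integer $m\ge1$.*

1. *Every $W$ of rank at most $m$ satisfies*
$$\operatorname{Adv}(W,\epsilon)\le(1+C_\epsilon t^{1/7})\;a(\min\{k,qm\}).$$
2. *If $1/\epsilon$ is not an integer, some $W$ of rank at most $m$ satisfies $\operatorname{Adv}(W,\epsilon)\ge a(\min\{k,qm\})$.*

**Remark 1:** Fix a target error $\beta\in(0,1/2)$ and a radius $\epsilon$ with $1/\epsilon$ not an integer. Let $t\to0$ with $t^2k\to\infty$. By Theorem 1 and the central limit theorem, the least first-layer width that achieves adversarial error $\beta$ is
$$(1+o(1))\,\frac{\Phi^{-1}(\beta)^2}{4t^2\lfloor1/\epsilon\rfloor},$$
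where $\Phi$ is the standard normal distribution function. To leading order, this width is constant between consecutive points of $1/2,1/3,1/4,\dots$ and jumps at each of them.

**Remark 2:** The staircase needs a small bias. If $2t>\epsilon$, a single unit that sums all informative pixels has adversarial error tending to $0$ as $k\to\infty$.

**Remark 3:** Attacks are often clipped to the pixel range $[-1,1]$. The clipped ball of radius $\epsilon$ around $x\in\{-1,1\}^d$ equals $1-\epsilon/2$ times the unclipped ball of radius $\epsilon/(2-\epsilon)$ around $x$. Hence Theorem 1 also holds for clipped attacks, with $q=\lfloor2/\epsilon\rfloor-1$ and, in part 2, with $2/\epsilon$ not an integer.

### C. Moving to a larger perturbation

The method of Shaeiri et al. reuses weights across radii. Within one step of the staircase, the same pooled layer is asymptotically optimal throughout. The next theorem limits what can be reused across steps, even if all later layers are chosen anew for each radius.

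**Theorem 2.** *Fix $0=\epsilon_0<\epsilon_1<\dots<\epsilon_s<1$ and $\kappa_1,\dots,\kappa_s>0$. Consider a sequence of Bernoulli models and matrices $W$ of rank at most $m$, with $t\to0$, $m\to\infty$ and $t^2m$ bounded. If*
$$\operatorname{Adv}(W,\epsilon_j)\ge(1-o(1))\,a(\lfloor\kappa_jm\rfloor)\qquad\text{for every }j=1,\dots,s,$$
*then*
$$\sum_{j=1}^s\kappa_j(\epsilon_j-\epsilon_{j-1})\le1.$$

We read $\kappa_j$ as the number of pixels protected per unit at radius $\epsilon_j$. The constant $1$ cannot be lowered, because groups of size $q$ achieve $\kappa=q$ at every radius below $1/q$.

**Remark 4:** In this regime, suppose that a layer achieves the optimal value $\kappa_1=\lfloor1/\epsilon_1\rfloor$. Then at any larger radius $\epsilon_2<1$,
$$\kappa_2\le\frac{1-\epsilon_1\lfloor1/\epsilon_1\rfloor}{\epsilon_2-\epsilon_1}<\frac{\epsilon_1}{\epsilon_2-\epsilon_1}.$$
Doubling the radius thus leaves less than one pixel per unit. For example, the radii $8/255$ and $16/255$ on the pixel range $[0,1]$ correspond to $\epsilon_1=16/255$ and $\epsilon_2=32/255$. A layer that is optimal for the first has $\kappa_2\le15/16$, whereas a layer designed for the second achieves $7$. To remain optimal, training must change the first layer. The theorem does not say that training is unable to make this change.

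### D. The single-flip bound

**Theorem 3.** *Let $q\ge1$ be an integer, and let $W$ have $n$ columns and rank less than $n/q$. Then $\|e_i\|_W\le1/(q+1)$ for some $i$.*

*Consequently, for $1\le m<n$, every subspace of $\mathbb R^n$ of codimension $m$ contains a nonzero vector whose largest absolute entry is at least $\lceil n/m\rceil-1$ times its second largest. This ratio is best possible.*

## 5. Conclusion and future work

For small bias, pooling pixels into disjoint groups is an asymptotically optimal use of a low-rank first layer in the Bernoulli model, at every fixed radius whose reciprocal is not an integer. Several questions remain:

- When $1/\epsilon$ is an integer, our bounds place the number of pixels per unit between $1/\epsilon-1$ and $1/\epsilon$. We do not determine it.
- We have not optimized the exponent $1/7$. Our bound also does not give the exponential decay rate of the error when $t$ is fixed and $m$ grows.
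- Theorem 2 is a necessary condition. The full set of achievable profiles $(\kappa_1,\dots,\kappa_s)$ is unknown.

## Appendix A. Proofs

Throughout, $\tau=2t$, and $W_I$ is the submatrix of $W$ with columns in $I$. Vectors indexed by a subset of the pixels are extended by zeros when necessary.

For upper bounds on the advantage, we may assume that $d=k$ and $\theta^{(\pm1)}=\pm\mathbf 1$. Indeed, the other pixels are independent of the label and of the informative pixels. We condition on them, leave them unperturbed, and absorb their contribution into $g$. We then change the signs of columns of $W$. Neither step increases the rank. The class distributions $P_+$ and $P_-$ now have independent coordinates with means $\tau$ and $-\tau$.

**Fact 1.** *The number $a(n)$ is the total variation distance between the class distributions on $n$ pixels, and*
$$a(n)=\tau\sum_{0\le i<n/2}\binom{2i}{i}\Big(\frac{1-\tau^2}{4}\Big)^i.$$
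*Moreover, for $n\ge1$:*

(a) *$a(n')\le(1+2\delta)a(n)$ whenever $\delta\ge0$ and $n'\le(1+\delta)n$.*

(b) *$a(n)\ge\tau$, and $a(n)\ge c\min\{1,\tau\sqrt n\}$ for an absolute constant $c>0$.*

(c) *$a(n)\ge1-2e^{-\tau^2n/2}$.*

(d) *If $\tau\to0$, $m\to\infty$ and $\tau^2m$ is bounded, then $a(\lfloor\kappa m\rfloor)-a(\lfloor\kappa'm\rfloor)=\Theta(\tau\sqrt m)$ for fixed $0\le\kappa'<\kappa$.*

*Proof.* With equal priors, the Bayes error is $(1-\mathrm{TV})/2$. Majority is a Bayes classifier, so $a(n)=\mathbb E_{P_+}\operatorname{sgn}(x_1+\dots+x_n)$, where $\operatorname{sgn}0=0$. Adding a pixel to $2i$ pixels raises this expectation by $\tau$ times the probability of a tie. Adding a pixel to an odd number of pixels leaves it unchanged, because the transitions $1\to0$ and $-1\to0$ of the sum have equal probability. This proves the formula.

The terms of the sum decrease with $i$. So for $n'>n$,
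$$\frac{a(n')}{a(n)}\le\frac{\lceil n'/2\rceil}{\lceil n/2\rceil}\le\frac{n'+1}{n}\le1+\frac{2(n'-n)}n,$$
which gives (a). Parts (b) and (d) follow from the formula and $\binom{2i}i4^{-i}=\Theta((i+1)^{-1/2})$. Part (c) is Hoeffding's inequality. ∎

**Lemma 1.** *Let $q\ge1$ be an integer and $0\le r<q$. There is a constant $c=c(q,r)$ with the following property. Let $A$ and $B$ be real $n\times n$ matrices. Suppose that $A_{ii}=1$ and $\sum_{j\ne i}|A_{ij}|\le r$ for every $i$, and that every row of $B$ has Euclidean norm at most $\beta$. Then*
$$n\le q\operatorname{rank}(A+B)+c\beta^2n.$$

*Proof.* Put $\rho=(r+q)/2$ and $\mu=1-\rho/q>0$. Let $N_{ij}=|A_{ij}|$ for $i\ne j$, and $N_{ii}=0$. The row sums of $N$ are at most $r<\rho$, so the series
$$p^\top=\mathbf 1^\top\sum_{l\ge0}(N/\rho)^l$$
converges. It satisfies
$$p_i\ge1,\qquad p^\top N\le\rho\,p^\top,\qquad\sum_ip_i\le\frac n{1-r/\rho}.$$
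Give the pair $\{i,j\}$ the weight $\omega_{ij}=p_iN_{ij}+p_jN_{ji}$. Then $\sum_j\omega_{ij}\le2\rho p_i$.

Partition the indices into $q$ possibly empty classes so that the total weight inside classes is as small as possible. Moving an index to another class cannot lower this total. Hence, for every class $J$ and every $i\in J$,
$$\sum_{j\in J}\omega_{ij}\le2\rho p_i/q.$$
Let $D=\operatorname{diag}(p)$. For $x$ supported on $J$, the inequality $|x_ix_j|\le(x_i^2+x_j^2)/2$ gives
$$x^\top DAx\ge\sum_{i\in J}x_i^2\Big(p_i-\frac12\sum_{j\in J}\omega_{ij}\Big)\ge\mu\|D^{1/2}x\|_2^2.$$

Let $Z_J$ be the kernel of the principal submatrix $(A+B)_{JJ}$. Its dimension is at least $|J|-\operatorname{rank}(A+B)$. For $x\in Z_J$ we have $x^\top DAx=-x^\top DBx$, so Cauchy–Schwarz yields
$$\|(D^{1/2}B)_{JJ}\,x\|_2\ge\mu\|D^{1/2}x\|_2\ge\mu\|x\|_2.$$
Squaring and summing over an orthonormal basis of $Z_J$, we get
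$$\mu^2\dim Z_J\le\|(D^{1/2}B)_{JJ}\|_F^2\le\beta^2\sum_{i\in J}p_i.$$
Summing over the $q$ classes proves the lemma with $c=\mu^{-2}(1-r/\rho)^{-1}$. ∎

**Proof of Theorem 3.** By linear programming duality, $\|z\|_W$ is the maximum of $\langle w,z\rangle$ over vectors $w$ in the row space of $W$ with $\|w\|_1\le1$. Suppose that $\|e_i\|_W>1/(q+1)$ for every $i$. Then the row space contains vectors $w^{(i)}$ with $w^{(i)}_i=1$ and $\|w^{(i)}\|_1<q+1$. Take them as the rows of $A$, and take $B=0$. Lemma 1 gives $n\le q\operatorname{rank}W$, a contradiction.

For the second claim, write the subspace as $\ker W$ and put $q=\lceil n/m\rceil-1$, so that $q\ge1$ and $qm<n$. We obtain a vector $e_i-u\in\ker W$ with $\|u\|_\infty\le1/(q+1)$. Its $i$th entry is at least $q/(q+1)$, and its other entries have absolute value at most $1/(q+1)$.

For sharpness we use Roth's construction. Divide the coordinates into $m$ nonempty groups of size at most $q+1$, and require each group to sum to zero. Every entry is then the negative of a sum of at most $q$ other entries. ∎

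To flip many pixels at once, we also need to control the Euclidean norm of $u$.

**Lemma 2.** *Let $q\ge1$ be an integer and $1/(q+1)<\alpha<1$. There are constants $c_1$ and $\Lambda_0$, depending only on $q$ and $\alpha$, with the following property. Suppose that $\Lambda\ge\Lambda_0$, $\operatorname{rank}W\le m$, and $I$ is a set of more than $(1+c_1/\Lambda)qm$ pixels. Then there are $i\in I$ and $u\in\mathbb R^I$ such that*
$$W_Iu=We_i,\qquad\|u\|_\infty\le\alpha,\qquad\|u\|_2^2\le\Lambda.$$

*Proof.* Fix $r$ with $1/\alpha-1<r<q$, and let $c=c(q,r)$ be given by Lemma 1. Put $c_1=2c$. Choose $\Lambda_0\ge2c$ so large that $1/\alpha-1+\Lambda_0^{-1/2}\le r$.

Let $Q=\{u\in\mathbb R^I:\|u\|_\infty\le\alpha,\ \|u\|_2\le\sqrt\Lambda\}$, and suppose that the conclusion fails. For each $i\in I$, strictly separate $We_i$ from the compact convex set $W_IQ$, which contains $0$. After scaling, this gives a vector $w^{(i)}$ in the row space of $W_I$ with
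$$1=w^{(i)}_i>\max_{u\in Q}\langle w^{(i)},u\rangle=\min_{v+v'=w^{(i)}}\big(\alpha\|v\|_1+\sqrt\Lambda\|v'\|_2\big).$$
The last equality is the usual formula for the support function of an intersection of two norm balls.

Take a minimizing pair, and set $A_i=v+v'_ie_i$ and $B_i=v'-v'_ie_i$. Then $A_{ii}=1$, $\|A_i\|_1\le1/\alpha+\Lambda^{-1/2}\le1+r$, and $\|B_i\|_2\le\Lambda^{-1/2}$. The matrix $A+B$ has rows $w^{(i)}$, so its rank is at most $m$. Lemma 1 gives $|I|\le qm+c|I|/\Lambda$. Hence $|I|\le(1+2c/\Lambda)qm$, a contradiction. ∎

We use the following form of the theorem of Lewis (1978). If finitely many nonzero vectors $f_i$ span $\mathbb R^r$, then after a common invertible linear map they satisfy $\sum_if_if_i^\top/\|f_i\|_2=I_r$.

**Lemma 3.** *If $\operatorname{rank}W\le m$, there are weights $\lambda_i\in[0,1]$ with $\sum_i\lambda_i\le m$ and a square matrix $K$ such that*
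$$WK=W,\qquad|K_{ji}|\le\lambda_i\ \text{ for all }i,j,\qquad\sum_iK_{ji}^2\le1\ \text{ for all }j.$$
*In particular, $\|e_i\|_W\le\lambda_i$.*

*Proof.* Give each zero column of $W$ the weight $0$, and set the corresponding row and column of $K$ to zero. The claims depend only on $\ker W$. So we may assume that the other columns $f_i$ span $\mathbb R^r$, where $r=\operatorname{rank}W$, and satisfy Lewis's identity.

Put $\lambda_i=\|f_i\|_2$ and $K_{ji}=\langle f_j,f_i\rangle/\lambda_j$. The identity gives $WK=W$, and its trace gives $\sum_i\lambda_i=r$. Cauchy–Schwarz gives $|K_{ji}|\le\lambda_i$. Evaluating the identity as a quadratic form at the unit vector $f_j/\lambda_j$ gives $\sum_iK_{ji}^2/\lambda_i=1$. The term $i=j$ equals $\lambda_j$, so every weight is at most $1$, and therefore $\sum_iK_{ji}^2\le1$. Finally, $\|e_i\|_W\le\|Ke_i\|_\infty\le\lambda_i$. ∎

For the next two lemmas, fix $\gamma\in(0,1)$ and put
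$$\eta=\gamma/6,\qquad L=\tau^{-1/3}.$$
In both lemmas, $\tau$ is sufficiently small in terms of $\gamma$, and the implied constants depend only on $\gamma$.

**Lemma 4.** *Let $\xi_1,\dots,\xi_n\in\{0,1\}$ be independent with mean $\tau$, and let $b_i\in\{0,1\}$ be a function of $\xi_1,\dots,\xi_{i-1}$. Let $c_i$ be constants with $|c_i|\le\eta$ and $\sum_ic_i^2\le L$. Then $Z=\sum_ic_ib_i(\xi_i-\tau)$ satisfies*
$$\Pr(|Z|>\gamma)=O(\tau^4),\qquad\mathbb E(|Z|-\gamma)_+=O(\tau^4).$$

*Proof.* Define $\nu$ by $e^{\nu\eta}=\eta^2/(\tau L)$. For small $\tau$ we have $\nu\ge1$. If $|s|\le\nu\eta$, the power series of the exponential gives
$$\mathbb Ee^{s(\xi_i-\tau)}\le\exp\big(\tau(e^s-1-s)\big)\le\exp\Big(\frac{\tau s^2e^{\nu\eta}}{\nu^2\eta^2}\Big).$$
For $s=\pm\nu c_ib_i$, the right side is at most $e^{c_i^2/L}$. Conditioning successively, we obtain $\mathbb Ee^{\pm\nu Z}\le e$. Therefore
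$$\mathbb Ee^{\nu(|Z|-\gamma)}\le2e\,(\tau L/\eta^2)^6=2e\,\eta^{-12}\tau^4.$$
Both claims follow, since $e^{\nu v}$ is at least $\mathbb 1\{v>0\}$ and at least $v_+$. ∎

**Lemma 5.** *Let $\operatorname{rank}W\le m$, let $\lambda$ be given by Lemma 3, and put $M=\{i:\lambda_i>\eta\}$. Suppose that $\alpha\ge0$, $G\subseteq M$ and $U\in\mathbb R^{M\times G}$ satisfy*
$$W_MU=W_G,\qquad|U_{ji}|\le\alpha\ \text{ for all }i,j,\qquad\sum_{i\in G}U_{ji}^2\le L\ \text{ for all }j.$$
*Then, for every $\epsilon\ge\alpha+4\gamma$,*
$$\operatorname{Adv}(W,\epsilon)\le a(|M\setminus G|)+O\big(\tau^{7/6}\sqrt m+\tau^4m\big).$$

*Proof.* Note that $|M|\le m/\eta$. Put $H=M\setminus G$, and let $F$ be the set of pixels outside $M$.

Call an entry of $U$ *large* if its absolute value exceeds $\eta$. Each row has at most $L/\eta^2$ large entries, and their absolute values sum to at most $L/\eta$. Two pixels of $G$ *conflict* if some row has large entries in both of their columns. The number of conflicting pairs is at most $|M|L^2/\eta^4=O(mL^2)$.

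*1. The coupling.* For $i\in G\cup F$, draw $\xi_i\in\{0,1\}$ with mean $\tau$ and a uniform sign $\sigma_i$, all independently. Set $b_i=0$ if $\xi_{i'}=1$ for some $i'<i$ that conflicts with $i$. Otherwise, set $b_i=1$. Let
$$S=\{i\in G\cup F:b_i\xi_i=1\}.$$
No two pixels of $S$ conflict.

Put $X_i=1$ and $Y_i=-1$ for $i\in S$, and $X_i=Y_i=\sigma_i$ on the rest of $G\cup F$. Independently, draw $(X_H,Y_H)$ from a maximal coupling of the two class distributions on $H$. By Fact 1, $\Pr(X_H\ne Y_H)=a(|H|)$. Outside this event, $X-Y=2\cdot\mathbf 1_S$.

*2. The marginals are nearly correct.* Let $i\in G\cup F$. Given the variables $\xi_{i'},\sigma_{i'}$ with $i'<i$, the sign $X_i$ has mean $\tau b_i$. The relative entropy of a uniform sign with respect to a sign of mean $\tau$ is $-\frac12\log(1-\tau^2)\le\tau^2$. The chain rule and convexity of relative entropy give
$$\mathrm{KL}(\operatorname{law}X\,\|\,P_+)\le\tau^2\sum_i\Pr(b_i=0)=O(\tau^3mL^2)=O(\tau^{7/3}m),$$
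because each conflicting pair contributes at most $\tau$ to the sum. The same bound holds for $Y$ and $P_-$. By Pinsker's inequality, both total variation distances are $O(\tau^{7/6}\sqrt m)$.

*3. The flips can be hidden.* Put $z_i=b_i(\xi_i-\tau)$ for $i\in G\cup F$. Then $\mathbf 1_S=\tau b+z_G+z_F$, and $\|\tau b\|_W\le\tau$.

Since $W_MU=W_G$, we have $\|z_G\|_W\le\|Uz_G\|_\infty$. In each row of $U$, at most one large entry has its column in $S$. The large entries therefore contribute at most $\alpha+\tau L/\eta$ in absolute value. We apply Lemma 4 to the other entries and take a union bound over the rows. Except with probability $O(\tau^4m)$,
$$\|z_G\|_W\le\alpha+\tau L/\eta+\gamma.$$

Next, let $v=Kz_F$, with $K$ from Lemma 3, so that $Wv=Wz_F$. Truncate each entry of $v$ to $[-\gamma,\gamma]$, and bound the remainder using $\|e_j\|_W\le\lambda_j$. This gives
$$\|z_F\|_W\le\gamma+\sum_j\lambda_j(|v_j|-\gamma)_+.$$
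Lemma 4 applies to every $v_j$, because $|K_{ji}|\le\lambda_i\le\eta$ for $i\in F$ and $\sum_iK_{ji}^2\le1\le L$. So the last sum has expectation $O(\tau^4m)$. By Markov's inequality, $\|z_F\|_W\le2\gamma$ except with probability $O(\tau^4m)$.

For small $\tau$ we have $\tau+\tau L/\eta\le\gamma$. Altogether, $\|\mathbf 1_S\|_W\le\alpha+4\gamma\le\epsilon$ except with probability $O(\tau^4m)$.

*4. Conclusion.* Fix $g$. Let $E_+$ and $E_-$ be the sets of inputs whose entire $\epsilon$-ball is labeled $+1$ and $-1$, respectively, by $g\circ W$.

Suppose that $X_H=Y_H$ and $\|\mathbf 1_S\|_W\le\epsilon$. Choose $u$ with $\|u\|_\infty\le\epsilon$ and $Wu=W\mathbf 1_S$. Then $W(X-u)=W(Y+u)$, so we cannot have both $X\in E_+$ and $Y\in E_-$. Consequently,
$$\begin{aligned}1-2R_\epsilon(g\circ W)&=P_+(E_+)+P_-(E_-)-1\\&\le\Pr(X\in E_+,\,Y\in E_-)+O(\tau^{7/6}\sqrt m)\\&\le a(|H|)+O(\tau^4m)+O(\tau^{7/6}\sqrt m).\end{aligned}$$
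Taking the supremum over $g$ proves the lemma. ∎

**Proof of Theorem 1.** If $1/\epsilon$ is not an integer, then $q\epsilon<1$, and the construction of section 3 proves part 2.

For part 1, all implied constants depend only on $\epsilon$. We first dispose of three easy cases.

- If $k\le qm$, the claim follows from $\operatorname{Adv}(W,\epsilon)\le a(k)$.
- If $\tau$ is bounded below in terms of $\epsilon$, it follows from $a(qm)\ge\tau$ by enlarging $C_\epsilon$.
- If $\tau$ is small and $m>2\tau^{-2}\log(1/\tau)$, it follows from Fact 1(c), which gives $a(qm)\ge1-2\tau$.

So assume that $k>qm$, that $\tau$ is small, and that $m\le2\tau^{-2}\log(1/\tau)$. Since $\epsilon>1/(q+1)$, we can set
$$\alpha=\frac12\Big(\epsilon+\frac1{q+1}\Big),\qquad\gamma=\frac{\epsilon-\alpha}4,\qquad\Lambda=\tau^{-1/6}.$$
Let $M$ be as in Lemma 5.

We build $G$ and $U$ one column at a time, starting from $G=\emptyset$. The *load* of a row $j\in M$ is $\sum_{i\in G}U_{ji}^2$. At each step, let $T$ be the set of rows whose load exceeds $L-1$, and let $I=M\setminus(G\cup T)$. If $|I|\le(1+c_1/\Lambda)qm$, we stop. Otherwise, Lemma 2 provides $i\in I$ and a vector $u$ supported on $I$. We add $i$ to $G$ and take $u$ as its column of $U$.

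Each step leaves the loads in $T$ unchanged and adds at most $1$ to any other load. Thus no load ever exceeds $L$, and the final $G$ and $U$ satisfy the hypotheses of Lemma 5. The total load is at most $\Lambda|M|$, so
$$|T|\le\frac{\Lambda|M|}{L-1}=O(\tau^{1/6}m).$$
When the procedure stops, we therefore have
$$|M\setminus G|\le|I|+|T|\le(1+O(\tau^{1/6}))\,qm.$$
Lemma 5 and Fact 1(a) now give
$$\operatorname{Adv}(W,\epsilon)\le(1+O(\tau^{1/6}))\,a(qm)+O\big(\tau^{7/6}\sqrt m+\tau^4m\big).$$
By the bound on $m$ and Fact 1(b),
$$\tau^{7/6}\sqrt m=O\big(\tau^{1/6}\sqrt{\log(1/\tau)}\big)\,a(m),\qquad\tau^4m\le2\tau\log(1/\tau)\,a(m).$$
Both terms are $O(\tau^{1/7})\,a(qm)$, which proves part 1. ∎

**Proof of Theorem 2.** Fix $0<\gamma<\epsilon_1/4$, and let $M$ be as in Lemma 5. Apply Lemma 3 to the submatrix $W_M$, obtaining weights $\lambda'$ and a matrix $K'$. For $j=1,\dots,s$, put
$$G_j=\{i\in M:\lambda'_i\le\epsilon_j-4\gamma\},\qquad n_j=|M\setminus G_j|.$$
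The columns of $K'$ indexed by $G_j$ satisfy the hypotheses of Lemma 5 with $\alpha=\epsilon_j-4\gamma$. Since $\tau\to0$ and $\tau^2m$ is bounded, we obtain
$$(1-o(1))\,a(\lfloor\kappa_jm\rfloor)\le\operatorname{Adv}(W,\epsilon_j)\le a(n_j)+o(\tau\sqrt m).$$
Fact 1(d) with $\kappa'=0$ shows that $a(\lfloor\kappa_jm\rfloor)=O(\tau\sqrt m)$. Hence $a(\lfloor\kappa_jm\rfloor)-a(n_j)\le o(\tau\sqrt m)$. Applying Fact 1(d) again, with any fixed $\kappa'<\kappa_j$, shows that $\liminf n_j/m\ge\kappa_j$.

Finally, exactly $n_j$ of the weights $\lambda'_i$ exceed $\epsilon_j-4\gamma$. Therefore
$$m\ge\sum_{i\in M}\lambda'_i=\int_0^\infty\big|\{i:\lambda'_i>v\}\big|\,dv\ge n_1(\epsilon_1-4\gamma)+\sum_{j=2}^sn_j(\epsilon_j-\epsilon_{j-1}).$$
Divide by $m$, take the lower limit along the sequence, and then let $\gamma\to0$. ∎
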